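\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Msg}{\mathcal{M}}
\newcommand{\Duel}{\mathrm{Duel}}
\newcommand{\Improve}{\mathrm{Improve}}
\newcommand{\pw}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\title{The Communication Cost of Optimality\\ for Decentralised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ agents play the same $K$-armed stochastic bandit for $T$ steps. We determine, up to absolute constants, how many messages they must exchange to attain the centralised minimax regret $O(\sqrt{NKT})$. For all but short horizons the answer is
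\[
N\cdot\min\Big\{\log K,\ \log\Big(2+\frac{\log N}{\log K}\Big)\Big\}.
\]
In particular, a constant number of messages per agent suffices when there are few arms or many arms, whereas $\log\log N$ are needed in between. Every message of our algorithm is a single arm id, and the lower bound allows messages of any length. This closes the gap between the known bounds $\Omega(N)$ and $O(N\log(NK))$, and it extends to the whole trade-off between regret and communication. We also obtain an anytime gossip algorithm which is both minimax optimal and asymptotically optimal, answering a question of Newton, Ganesh and Reeve.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem a learner repeatedly plays one of $K$ arms, whose mean rewards $\mu_1,\ldots,\mu_K$ are unknown. Write $\star$ for a best arm and $\Delta_k:=\mu_\star-\mu_k$ for the gap of arm $k$. The regret is the sum of the gaps of the arms played. We study $N$ agents who face the same arms for $T$ steps each and wish to minimise their total regret $\Reg_T$.

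If communication is free, the agents can act like one learner with $NT$ pulls. This gives two benchmarks. The first is the minimax rate $\sqrt{NKT}$ \cite{auer,moss}, which improves by a factor $\sqrt N$ on what the agents achieve in isolation. The second is the bound of Lai and Robbins \cite{lai}: for Bernoulli arms, any algorithm whose regret is sub-polynomial on every instance satisfies
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E[\Reg_T]}{\log T}\ \ge\ \sum_{k:\Delta_k>0}\frac{\Delta_k}{\KL(\mu_k,\mu_\star)}.
\end{equation}
The basic question about decentralised bandits is how much communication it takes to meet these benchmarks.

One line of work restricts the agents to occasional gossip in which each message is an arm id \cite{sankararaman,chawla}. In that model Newton, Ganesh and Reeve \cite{newton} attain \eqref{eq:LR}. Agarwal \emph{et al.}\ \cite{agarwal} obtain regret $\tilde O(\sqrt{(K/N+N)T})$ per agent when each agent broadcasts $O(\log T)$ arm ids. Newton \emph{et al.}\ ask for an algorithm with limited communication that is both asymptotically optimal and nearly minimax optimal, as is possible for one agent \cite{menard}. Other algorithms have optimal or order-optimal logarithmic regret with one round of communication \cite{liu}, or with a number of messages that is bounded for each fixed instance \cite{dpe,yang}. Trade-offs involving the number of rounds are studied in \cite{hillel,karpov}, and individual regret on general graphs in \cite{barnea}.

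The closest work to ours is that of Wang, Hu, Chen and Wang \cite{wang}. They achieve regret $O(\sqrt{NKT\log T})$ by transmitting $O(N\log(NK))$ numbers in expectation. They also show that $\Omega(N)$ are needed to improve on the order of the regret in isolation. To our knowledge these are the best bounds available. We show that neither is tight. Our contributions are the following.
\begin{itemize}
\item We give an algorithm with regret $O(\sqrt{NKT})$, free of logarithmic factors, which sends $O(N\min\{\log K,\log(2+\log N/\log K)\})$ arm ids in expectation (Theorem \ref{thm:main}(a)). When $K\ge N$, the regime which motivates \cite{chawla,newton,agarwal}, this is $O(N)$ arm ids over the entire run.
\item We prove a matching lower bound, valid for messages of any length (Theorem \ref{thm:main}(b)). The two bounds match at every level of regret between the centralised rate and the rate in isolation (Corollary \ref{cor:main}). They show that the cost of communication is not monotone in the number of arms.
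\item We show that \eqref{eq:LR} can be attained at the same time, at a cost of $2N$ further messages. We then transfer both regret guarantees to the gossip model of \cite{newton}, with an unknown horizon (Theorem \ref{thm:both}).
\end{itemize}

\section{Setting and algorithm}\label{sec:setting}

Let $N,K\ge2$. At each step $t\in[T]$ every agent plays an arm $k\in[K]$ and privately observes an independent Bernoulli$(\mu_k)$ reward. The agents know $N$, $K$, $T$ and their own indices. Before each step they may exchange finitely many messages. A message goes from one agent to one other agent and consists of an element of $[K]$. An announcement to everybody therefore costs $N-1$ messages, and silence costs nothing. We write $\Msg_T$ for the total number of messages. This is the accounting of \cite{wang}, with arm ids in place of real numbers. Routing all messages through a server, as is done there, would at most double the count.

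We fix a best arm $\star$, which need not be unique, and sometimes write $\Delta(k)$ for $\Delta_k$. The letter $C$ denotes an absolute constant whose value may change from line to line. We let $\pw{x}$ be the largest power of two not exceeding $\max\{x,1\}$. The purpose of a message can be indicated by a bounded number of additional messages, so we do not specify such tags.

All shared exploration in our algorithm takes place in duels between two arms. An agent who is not duelling plays a \emph{default arm} chosen by agent $1$, and ignores the rewards. We first describe duels, then a selection routine built from them, and then the algorithm.

\textbf{Duels.} The routine $\Duel(a,b,h,w,m)$ takes arms $a,b$, a handicap $h\in[0,1]$, a weight $w\ge1$ and $m$ agents, one of whom is the captain. Only $m':=\min\{m,\lceil w\rceil\}$ of the agents take part, including the captain, who sends $a$ and $b$ to the others. Let $\tau$ be the least odd integer with $\tau\ge264w/m'$. Each participant plays both arms $\tau$ times. For each of the $\tau$ pairs of rewards $(X,Y)$ it draws a random sign with mean $(X-Y-h)/2$. It recommends $a$ to the captain if the signs have a positive sum, and $b$ otherwise. The first arm wins if it has a strict majority of the recommendations, and otherwise the second wins. If $a=b$, the second is declared the winner without play.

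A duel lasts at most $C(w/m+1)$ steps, plays each arm at most $Cw$ times, and uses at most $3(m-1)$ messages.

\textbf{Selection.} The routine $\Improve(B,c,\eta,M)$ takes a list $B$ of $\ell$ arms, a reference arm $c$, an accuracy $\eta\in(0,1]$ and a team of $M$ agents. Both $\ell$ and $M$ are powers of two, and the list may have repetitions. We spread the list evenly over the team, so that each dyadic block of $s$ entries belongs to the corresponding dyadic block of $\max\{1,sM/\ell\}$ agents. The first of these agents is the captain of the block. The first agent of the team sends $c$ to the others. In our applications either the whole team knows $B$, or $\ell\le M$ and the first agent sends each entry to its captain. There are then two parts.
\begin{enumerate}
\item \emph{Screening.} For $j=\lfloor\log_2(1/\eta)\rfloor,\ldots,1,0$, put $h_j:=2^j\eta$. For each entry $a$ which has not yet been replaced, run
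\[
\Duel\big(c,\ a,\ h_j,\ 2(j+1)/h_j^2,\ \lceil2^{-j}M/\ell\rceil\big),
\]
and replace the entry by $c$ if the first arm wins.
\item \emph{Knockout.} Each screened entry is the winner of its block of size one. For $r=1,\ldots,\log_2\ell$ and each block of size $2^r$, the winners $a,b$ of its two halves are passed to its captain. The winner of the block is the winner of
\[
\Duel\big(a,\ b,\ 0,\ 2^{r/2}/\eta^2,\ \lceil2^{3r/4}M/\ell\rceil\big).
\]
\end{enumerate}
The output is the winner of the whole list. Each value of $j$ or $r$ is a round. In a round, every duel is run by agents of its own block. Disjoint groups work in parallel, and an agent with several duels runs them in turn. A round has a fixed length, namely the time needed if all its duels are played.

\textbf{Stages.} The algorithm has a parameter $\rho\ge2$, and $\rho=2$ gives the minimax rate. Put $\epsilon:=\sqrt{K/(NT)}$ and $\kappa:=\min\{K,N\}$. For $i\ge0$ put
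\[
u_i:=\rho^{(5/4)^i},\qquad \eta_i:=\epsilon u_i,\qquad M_i:=\pw{N/\sqrt{u_i}},\qquad \lambda_i:=\frac{2\log u_i}{\eta_i^2}.
\]
Let $I$ be the least $i\ge0$ with $\eta_i>1/2$. The stages are run in the order $i=I-1,\ldots,0$. In stage $i$ the first $M_i$ agents find a \emph{champion} $c_i$ with gap of order $\eta_i$. They search the list $\mathcal B$ of all arms, padded with copies of arm $1$ so that its length $L\in[K,2K)$ is a power of two. We call stage $i$
\[
\text{\emph{silent} if }u_i>N^2,\qquad\text{\emph{coarse} if }u_i\ge K^4,\qquad\text{\emph{fine} if }u_i\le\kappa^{1/10}.
\]
The silent stages form an initial segment of the run, and so do the coarse stages. The fine stages form a final segment, disjoint from both. Any of these segments may be empty.

In a silent stage $M_i=1$, and only agent $1$ follows the algorithm. The others spend the silent stages running MOSS on their own. We use only the fact that MOSS, run for a known number $t$ of steps with rewards in $[0,1]$, has expected regret at most $49\sqrt{Kt}$ \cite{moss}. Agent $1$ announces the default arm when the silent stages are over, and thereafter only when it changes.

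If there is a fine stage then $\kappa\ge2^{10}$. In that case put $R:=\pw{\kappa^{1/4}}$ and $Q:=R^2$, so that $4Q\le\min\{\pw N,L\}$. To \emph{shuffle} $\mathcal B$, agent $1$ identifies its positions with the field of order $L$ and draws a uniformly random permutation of the form $x\mapsto\alpha x+\beta$ with $\alpha\ne0$. Since $L\le K^2$, four announcements describe it. The permuted list is cut into $Q$ \emph{buckets} of equal size. Note that any two entries land in a uniformly random pair of distinct positions.

\begin{algorithm}[ht]
\DontPrintSemicolon
$c_I\leftarrow1$, $H_I\leftarrow1$, $S_I\leftarrow[K]$; agent $1$ draws a uniformly random order on $[K]$\;
\For{$i=I-1,\ldots,0$}{
 \lIf{no earlier stage was fine}{default arm $\leftarrow H_{i+1}$}
 \If{$i$ is the first fine stage}{
  shuffle $\mathcal B$; $p\leftarrow\Improve(\text{first $R$ buckets},c_{i+1},\epsilon,\pw N)$\label{ln:pivot}\;
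  default arm $\leftarrow p$\;}
 $c_i\leftarrow\Improve(\mathcal B,c_{i+1},\eta_i,M_i)$ and $H_i\leftarrow c_i$\label{ln:champ}\;
 \If{$i$ is coarse}{
  $S_i\leftarrow\{a\in S_{i+1}:\text{the second arm wins }\Duel(c_i,a,\eta_i,\lambda_i,\lceil M_i/L\rceil)\}$\label{ln:elim}\;
  \lIf{$S_i\ne\emptyset$}{$H_i\leftarrow$ the first arm of $S_i$ in the random order}}
 \If{$i$ is fine and the first arm wins $\Duel(c_i,p,2\eta_i,\lambda_i,M_i)$\label{ln:alarm}}{
  for all buckets $B$ in parallel, run $\Improve(B,p,\epsilon u_i^{3/4},\pw N/Q)$ four times\label{ln:buckets}\;
  $y\leftarrow\Improve(\text{the $4Q$ outputs},p,\epsilon,\pw N)$\label{ln:final}\;
  commit to $y$ and stop\;}
}
commit to $p$ if there was a fine stage, and to $H_0$ otherwise\;
\caption{Duels with Rare Announcements}\label{alg}
\end{algorithm}

Algorithm \ref{alg} puts these pieces together. The duels in line \ref{ln:elim} are laid out as in a screening round, and their outcomes are reported to agent $1$. We call $p$ the \emph{pivot}, and say that there is an \emph{alarm} when the test in line \ref{ln:alarm} succeeds. Agent $1$ announces an alarm. The $Q$ disjoint teams of line \ref{ln:buckets} then report their outputs to agent $1$. To \emph{commit} to an arm is to announce it, after which everybody plays it. The run is cut off at step $T$, whether or not it has finished. No reward or empirical mean is ever transmitted, and no shared randomness is assumed.

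Several ingredients have precedents. Voting between agents is used in \cite{hillel}, and elimination against a nearly optimal reference arm in \cite{karnin}. Knockouts with growing precision are due to \cite{feige,falahatgar}, and a pivot taken from a random sample is used in \cite{maxing}. Doubly exponential schedules come from batched bandits \cite{cesa,perchet}. The random order is a form of the shrinking dartboard \cite{geulen}, and the silent start appears in \cite{wang}.

\section{Theoretical analysis and communication bounds}

Our main result is stated in terms of
\[
\Phi(N,K,\rho):=\min\Big\{\log K,\ \log\Big(2+\frac{\log N}{\log(\rho K)}\Big)\Big\}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $N,K\ge2$.
\begin{enumerate}
\item[(a)] For all $T\ge1$ and $\rho\ge2$, and on every instance, Algorithm \ref{alg} satisfies
\[
\E[\Reg_T]\le C\big(\rho\sqrt{NKT}+N\log N\big)\qquad\text{and}\qquad\E[\Msg_T]\le CN\,\Phi(N,K,\rho).
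\]
\item[(b)] Let $T\ge\max\{N,K\}$ and $1\le\rho\le\sqrt N/256$. If an algorithm satisfies $\E[\Reg_T]\le\rho\sqrt{NKT}$ on every instance, then on some instance
\[
\E[\Msg_T]\ge C^{-1}N\,\Phi(N,K,\rho).
\]
This holds even with shared randomness, messages of arbitrary length, and a server which observes all rewards free of charge.
\end{enumerate}
\end{thm}

The proof of (a) applies unchanged to arbitrary reward distributions on $[0,1]$. Changing $\rho$ by a constant factor changes $\Phi$ by at most a constant factor, so the two parts combine as follows.

\begin{cor}\label{cor:main}
There is an absolute constant $\rho_0$ with the following property. Suppose that $T\ge\max\{N,K,N(\log N)^2/K\}$ and $\rho_0\le\rho\le\sqrt N/256$. Among algorithms with worst-case expected regret at most $\rho\sqrt{NKT}$, the optimal worst-case expected number of messages is $\Theta(N\Phi(N,K,\rho))$, with absolute implied constants.
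\end{cor}

Once $\rho\ge49\sqrt N$ no messages are needed, because each agent can run MOSS. Up to constant factors in $\rho$, the corollary therefore covers the whole trade-off. For fixed $\rho\ge\rho_0$ it gives the following costs, where $\gamma\in(0,1)$ is fixed.
\begin{center}
\begin{tabular}{l|ccc}
number of arms & $K\le\log N$ & $\log N\le K\le e^{(\log N)^{1-\gamma}}$ & $K\ge N^\gamma$\\ \hline
messages & $\Theta(N\log K)$ & $\Theta(N\log\log N)$ & $\Theta(N)$
\end{tabular}
\end{center}

We sketch the argument before giving the proof. The teams grow so fast that finding all the champions costs only $O(N)$ messages. The expense lies in telling everybody else what to play. There are $O(\log\log N)$ non-silent stages, and announcing each champion would cost $N-1$ messages per stage. Two devices avoid this. In the coarse stages the default arm is kept until it is eliminated, which happens $O(\log K)$ times in expectation. In the fine stages we first find a very accurate best arm $p$ of a small sample. Few arms are appreciably better than $p$, so the best arm is likely to be the only such arm in its bucket. When $p$ is shown to be inadequate, a rough search of that bucket already isolates the best arm. An accurate search among the few bucket winners then yields an arm that is good enough for the rest of the run. Thus all the fine stages together need $O(1)$ announcements.

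For the lower bound we hide one bit of the label of the best arm at each of about $\Phi$ scales. For each bit there is a window of time in which a typical agent must act on it. The bit is unknown to the whole group when the window opens, and no single agent can learn it before the window closes. A constant fraction of the agents must therefore receive a message in each window.

We begin the proof with the two routines. All statements about a routine are conditional on the history before it is called. The first lemma shows that a vote is as good as pooling the rewards, up to a constant in the exponent.

\begin{lemma}\label{lem:duel}
In $\Duel(a,b,h,w,m)$, let $d:=\mu_a-\mu_b-h$. If $d\ge0$, the second arm wins with probability at most $e^{-wd^2}$. If $d\le0$, the first arm wins with probability at most $e^{-wd^2}$.
\end{lemma}
\begin{proof}
We may assume that $a\ne b$ and $d\neq0$. Write $x=|d|/2$ and $\tau=2j+1$. Let $q\le1/2$ be the probability that a given recommendation disagrees with the sign of $d$, and put $g(x):=1-2q$. Then $g(0)=0$, and differentiating the binomial tail gives
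\[
g'(x)=\tau\binom{2j}{j}4^{-j}(1-x^2)^j\ge\sqrt{\tau/2}\,(1-x^2)^j.
\]
For $x^2\le1/\tau$ the last factor is at least $e^{-1/2}$. Hence $g(x)^2\ge\min\{\tau x^2,1\}/(2e)$ for all $x\in[0,1]$. If $\tau x^2\le6$, it follows that
\[
4q(1-q)=1-g(x)^2\le e^{-\tau x^2/33}.
\]
If $\tau x^2>6$ the same bound holds, since Hoeffding's inequality gives $4q\le4e^{-\tau x^2/2}\le e^{-\tau x^2/4}$. By the Chernoff bound, at least half of the recommendations are wrong with probability at most $(4q(1-q))^{m'/2}\le e^{-m'\tau d^2/264}\le e^{-wd^2}$.
\end{proof}

The next lemma shows that selection is accurate, and that its regret does not depend on how bad the listed arms are.

\begin{lemma}\label{lem:improve}
Let $z$ be the output of $\Improve(B,c,\eta,M)$, where $B$ has length $\ell$. Then $z\in B\cup\{c\}$, and the following hold.
\begin{enumerate}
\item[(i)] $\E[\Delta_z]\le\min_{a\in B\cup\{c\}}\Delta_a+C\eta$.
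\item[(ii)] The expected regret of the duels is at most $C\ell\eta^{-2}(\Delta_c+\eta)$.
\item[(iii)] The duration is at most $C(\ell/(M\eta^2)+\log M)$.
\item[(iv)] At most $C(M-1)$ messages are sent, at no more than $C\log M$ predetermined times.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the screening of one entry $a$, and let $g:=\mu_c-\mu_a$. Suppose first that $g\ge0$. If duel $j$ is played, Lemma \ref{lem:duel} shows that the entry survives it with probability at most $\exp(-2(g/h_j-1)_+^2)$. Multiplying by $g$ gives
\begin{equation}\label{eq:screen}
g\,\Prob(\text{the entry survives duel }j)\le2h_j,\qquad g\,\Prob(\text{duel $j$ is played})\le4h_j.
\end{equation}
The second bound is the first applied to $j+1$, except in the opening round, where $g\le1\le2h_j$. Suppose next that $g<0$. Then
\[
|g|\,\Prob(\text{the entry is replaced})\le\sum_j|g|\,e^{-2(j+1)(1+|g|/h_j)^2}\le\sum_jh_je^{-2(j+1)}\le\eta.
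\]
In both cases the screened entry has expected gap at most $\min\{\Delta_a,\Delta_c\}+2\eta$. Since $\Delta_a\le\Delta_c+g_+$, \eqref{eq:screen} bounds the expected regret of screening the entry by
\[
C\sum_{j\ge0}\frac{j+1}{h_j^2}(\Delta_c+h_j)\le C\eta^{-2}(\Delta_c+\eta).
\]

In a duel with weight $w$ and no handicap, the expected gap of the winner exceeds the smaller of the two gaps by at most $\sup_{x\ge0}xe^{-wx^2}\le w^{-1/2}$. In knockout round $r$ this is $2^{-r/4}\eta$, which is summable in $r$. By induction and the concavity of the minimum, the winner of any block $D$ has expected gap at most $\min_{a\in D\cup\{c\}}\Delta_a+C\eta$. This proves (i). It also bounds the expected regret of the knockout by $C\sum_r\ell2^{-r}\cdot2^{r/2}\eta^{-2}(\Delta_c+\eta)$, which proves (ii).

For the remaining claims, consider a round with block size $s$, weight $w$ and $m=\lceil\sigma M/\ell\rceil$ agents per duel. Thus $(s,\sigma)=(1,2^{-j})$ or $(2^r,2^{3r/4})$. As $\sigma\le s$, each block has enough agents. If $m=1$, an agent runs at most $\max\{1,\ell/(sM)\}\le\ell/(\sigma M)$ duels, so the round lasts at most $Cw\ell/(\sigma M)$ steps. If $m>1$, all duels run in parallel and the round lasts at most $C(w\ell/(\sigma M)+1)$ steps. The sum of $w/\sigma$ over all rounds is at most $C/\eta^2$. Moreover $m>1$ forces $2^j<M$ or $\ell/M<2^r\le\ell$, which happens in at most $2\log_2M$ rounds. This proves (iii).

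If $M=1$ there are no messages. Otherwise the duels of a round use at most $(\ell/s)\cdot3\sigma M/\ell=3M\sigma/s$ messages, and the sum of $\sigma/s$ over all rounds is bounded. Distributing the input takes at most $2(M-1)$ messages. Passing winners between distinct captains takes at most $M-1$, all in rounds with $2^r>\ell/M$. This proves (iv).
\end{proof}

We turn to Algorithm \ref{alg}. For upper bounds we may let it run to completion and then play the committed arm for $T$ more steps. We will often use that $\eta_{i+1}=\epsilon u_i^{5/4}$ and that $u_i\ge2^{(5/4)^i}$. In particular, the sum over $i$ of any fixed negative power of $u_i$ is bounded. Since $\mathcal B$ contains $\star$, Lemma \ref{lem:improve}(i) gives
\begin{equation}\label{eq:champ}
\E[\Delta(c_i)\mid\text{the history before line \ref{ln:champ} of stage }i]\le C\eta_i.
\end{equation}
At the start of the run, every gap is at most $1\le2\eta_I$. If there is a fine stage, let $f$ be the index of the first one. For $0\le i\le f$ let $\mathcal N_i$ be the event that there is no alarm in stages $f,\ldots,i$, and let $\mathcal N_{f+1}$ be the sure event. The next lemma shows that the default arms are about as good as the champions.

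\begin{lemma}\label{lem:default}
If stage $i$ is coarse then $\E[\max_{a\in S_i}\Delta_a]\le C\eta_i$, where $\max\emptyset:=0$. If stage $i$ is not fine then $\E[\Delta(H_i)]\le C\eta_i$. For $0\le i\le f+1$ we have $\E[\Delta_p\one_{\mathcal N_i}]\le C\eta_i$.
\end{lemma}
\begin{proof}
Write $g_a:=\mu_{c_i}-\mu_a$. In a coarse stage,
\[
\max_{a\in S_i}\Delta_a\le\Delta(c_i)+2\eta_i+\sum_{a\in[K]}g_a\one\{g_a>2\eta_i,\ a\in S_i\}.
\]
By Lemma \ref{lem:duel}, each summand has expectation at most $\eta_i\sup_{x\ge2}xu_i^{-2(x-1)^2}=2\eta_i/u_i^2$. As $u_i\ge K$, the first claim follows from \eqref{eq:champ}. The second follows because $H_i\in S_i$ or $H_i=c_i$.

The third claim for $i=f+1$ follows from Lemma \ref{lem:improve}(i), since the reference arm in line \ref{ln:pivot} is $c_{f+1}$. In stage $i\le f$ the alarm fails to sound with conditional probability at most $u_i^{-2(g_p/\eta_i-2)_+^2}$. The product of this with $g_p$ is at most $3\eta_i$. Now use $\Delta_p=\Delta(c_i)+g_p$ and \eqref{eq:champ}.
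\end{proof}

The following lemma is the key step. An alarm may occur long before the group could estimate all the arms to accuracy $\epsilon$. Nevertheless the arm $y$ chosen at that moment has this accuracy.

\begin{lemma}\label{lem:alarm}
We have $\E[\Delta_y\one\{\text{there is an alarm}\}]\le C\epsilon$.
\end{lemma}
\begin{proof}
Fix an entry of $\mathcal B$ equal to $\star$, and let $B_\star$ be its bucket. Let $\psi$ be the smallest gap among the other entries of $B_\star$, and let $\phi$ be the smallest gap in the first $R$ buckets. We first show that
\begin{equation}\label{eq:pivot}
\E[(\Delta_p-\psi)_+]\le C\epsilon.
\end{equation}
Consider the $s:=\lceil R^{3/2}\rceil$ best entries other than the fixed one, with ties broken in advance. One of them falls in $B_\star$ with probability at most $s/Q$. The number of them in the first $R$ buckets has mean $s/R$. Its variance is at most $s/R$, because the indicators are negatively correlated. By Chebyshev's inequality it is zero with probability at most $R/s$. Outside these two events $\phi\le\psi$, so $\Prob(\phi>\psi)\le3/\sqrt R$.

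Let $\xi:=\Delta_p-\min\{\phi,\Delta(c_{f+1})\}$. By Lemma \ref{lem:improve}, $\xi\ge0$ and $\E[\xi]\le C\epsilon$. Also
\[
(\Delta_p-\psi)_+\le\xi+\Delta(c_{f+1})\one\{\phi>\psi\}.
\]
The shuffle is independent of $c_{f+1}$, and $R\ge\kappa^{1/4}/2\ge u_f^{5/2}/2$. So the last term has expectation at most $C\epsilon u_f^{5/4}/\sqrt R\le C\epsilon$. This proves \eqref{eq:pivot}.

Suppose that there is an alarm in stage $i$. Let $z_1,\ldots,z_4$ be the outputs for $B_\star$ in line \ref{ln:buckets}, and put $Z:=\min\{\Delta_p,\Delta(z_1),\ldots,\Delta(z_4)\}$. Put $Z:=0$ if there is no alarm. By Lemma \ref{lem:improve}(i), applied to line \ref{ln:final}, it suffices to prove that $\E[Z]\le C\epsilon$. We distinguish three cases.

First, suppose that $\Delta_p<\eta_i$. Then $\mu_{c_i}-\mu_p-2\eta_i\le-\eta_i$, so an alarm in stage $i$ has conditional probability at most $u_i^{-2}$. This case contributes at most $\sum_i\eta_iu_i^{-2}\le C\epsilon$.

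Second, suppose that $\Delta_p>2\psi$. Then $Z\le\Delta_p\le2(\Delta_p-\psi)_+$. By \eqref{eq:pivot}, this case contributes at most $C\epsilon$ over all stages together.

Finally, suppose that $\eta_i\le\Delta_p\le2\psi$. Every arm in $B_\star\cup\{p\}$ then has gap either zero or at least $\Delta_p/2$. Given the history up to the alarm, the $z_j$ are independent and have expected gap at most $C\epsilon u_i^{3/4}$. By Markov's inequality each has a positive gap with probability at most $C\epsilon u_i^{3/4}/\Delta_p$. The conditional expectation of $Z$ is therefore at most
\[
\Delta_p\Big(\frac{C\epsilon u_i^{3/4}}{\Delta_p}\Big)^4\le\frac{C^4\epsilon^4u_i^3}{\eta_i^3}=C^4\epsilon.
\]
There is at most one alarm in a run, so the proof is complete.
\end{proof}

These lemmas give the regret bound.

\begin{prop}\label{prop:regret}
Algorithm \ref{alg} satisfies $\E[\Reg_T]\le C(\rho\sqrt{NKT}+N\log N)$.
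\end{prop}
\begin{proof}
Fix a stage $i$ and write $u=u_i$. Since $L\le2K$ and $M_i\ge N/(2\sqrt u)$,
\[
\frac{L}{\eta_i^2}\le\frac{2NT}{u^2}\qquad\text{and}\qquad\frac{L}{M_i\eta_i^2}\le\frac{4T}{u^{3/2}}.
\]
These control line \ref{ln:champ}. With an extra factor $2\log u$, they also bound the total weight and the weight per agent of the duels in lines \ref{ln:elim} and \ref{ln:alarm}. Lines \ref{ln:pivot}, \ref{ln:buckets} and \ref{ln:final} each use $\pw N$ agents. They occur only in fine stages, where $R\ge u^{5/2}/2$ and $Q/K\le u^{-5}$. For these lines, the total list length divided by the squared accuracy is, respectively,
\[
\frac{L}{R\epsilon^2}\le\frac{4NT}{u^{5/2}},\qquad\frac{4L}{\epsilon^2u^{3/2}}\le\frac{8NT}{u^{3/2}},\qquad\frac{4Q}{\epsilon^2}\le\frac{4NT}{u^5}.
\]
By Lemma \ref{lem:improve}(iii), stage $i$ lasts at most
\begin{equation}\label{eq:duration}
C\big(Tu^{-3/2}\log u+\log N\big)
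\end{equation}
steps, and the term $\log N$ is absent if the stage is silent.

Consider the gaps of the default arms, the reference arms and the champion of stage $i$, and in a coarse stage the largest gap in $S_{i+1}$. By \eqref{eq:champ} and Lemma \ref{lem:default}, each of these has expectation at most $C\min\{1,\eta_{i+1}\}$ after multiplication by the indicator that the stage is reached. We apply Lemma \ref{lem:improve}(ii) to the calls of $\Improve$, the bound of $Cw$ pulls to the other duels, and \eqref{eq:duration} to the default arms. Apart from the runs of MOSS, the expected regret of stage $i$ is thus at most
\[
C\epsilon NT\,u_i^{-1/4}\log u_i+CN\log N\cdot\min\{1,\eta_{i+1}\}.
\]
Since $\eta_{I-1}\le1/2$ and $\eta_{i+1}/\eta_i\ge2^{1/4}$, the sum over $i<I$ is at most $C(\epsilon NT+N\log N)$.

By \eqref{eq:duration}, the silent stages together last a deterministic time of at most
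\[
CT\sum_{i:u_i>N^2}u_i^{-1}\le CT/N.
\]
The runs of MOSS therefore cost at most $CN\sqrt{KT/N}$ in total. By Lemmas \ref{lem:default} and \ref{lem:alarm}, the committed arm has expected gap at most $C\eta_0=C\rho\epsilon$, so it costs at most $C\rho\epsilon NT$. Finally, $\epsilon NT=\sqrt{NKT}$.
\end{proof}

Next we count the messages. The second assertion below will be used in Section \ref{sec:both}.

\begin{prop}\label{prop:messages}
Algorithm \ref{alg} satisfies $\E[\Msg_T]\le CN\Phi(N,K,\rho)$. Moreover it never sends more than $CN\log N$ messages, and it sends them at times in a deterministic set of size at most $C(\log N)^2$.
\end{prop}
\begin{proof}
Let $\nu$ be the number of stages which are coarse but not silent. Such stages have $\sqrt{\rho K}\le\max\{\rho,K^4\}\le u_i\le N^2$, and $\log u_i$ is geometric in $i$. Hence
\[
\nu\le C\log\Big(2+\frac{\log N}{\log(\rho K)}\Big),\qquad\text{and $K\le\sqrt N$ if $\nu>0$.}
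\]
By Lemma \ref{lem:improve}(iv), line \ref{ln:champ} uses at most $C\sum_i(M_i-1)\le CN\sum_iu_i^{-1/2}\le CN$ messages in total. Line \ref{ln:elim} uses none if $M_i=1$ and at most $C(M_i+K)$ otherwise, for a total of at most $C(N+K\nu)\le CN$. Line \ref{ln:alarm} uses at most $3(M_i-1)$ in stage $i$. Lines \ref{ln:pivot}, \ref{ln:buckets} and \ref{ln:final} are executed at most once, and use at most $CN$ messages.

It remains to count announcements of the default arm. A stage which is neither silent, coarse nor fine has $\kappa^{1/10}<u_i\le\kappa^4$, so there are at most $18$ such stages. Hence the number of announcements is at most a constant plus the number $X$ of coarse non-silent stages $i\le I-2$ with $H_i\ne H_{i+1}$. Clearly $X\le\nu$.

The random order influences only the default arms, whose rewards are ignored. It is therefore independent of the nested sets $S_i$. Given these sets, if $S_i\ne\emptyset$ then $H_i\neq H_{i+1}$ with probability
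\[
1-|S_i|/|S_{i+1}|\le\log\big(|S_{i+1}|/|S_i|\big).
\]
These terms sum to at most $\log K$. By Lemma \ref{lem:duel}, stage $j$ removes $\star$ with probability at most $u_j^{-2}$. So $\sum_i\Prob(S_i=\emptyset)\le\sum_j(j+1)u_j^{-2}\le C$. Thus $\E[X]\le\min\{\nu,\log K+C\}$, and the first assertion follows because $\Phi\ge\log2$.

For the second, note that there are at most $C\log N$ non-silent stages. Each starts at a deterministic time if it is reached. Each uses at most $CN$ messages, at no more than $C\log N$ predetermined times, including those which follow an alarm.
\end{proof}

We now turn to the lower bound. Fix an algorithm as in Theorem \ref{thm:main}(b), and put
\[
G:=\rho\sqrt{KT/N}\ge1,
\]
so that $\E[\Reg_T]\le NG$ on every instance. We collect all the randomness of the algorithm in a seed, and draw the rewards in advance for every agent, step and arm.

Let $W$ be an interval of steps. A message \emph{belongs} to $W$ if it is delivered immediately before a step in $W$. The \emph{shadow} of agent $n$ in $W$ is the sequence of arms it would play during $W$, starting from the true history before $W$, if all its incoming messages belonging to $W$ were suppressed. (Its strategy is extended arbitrarily to any history on which it is undefined.) A sequence of arms is \emph{costly} if its gaps sum to at least $8G$.

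\begin{lemma}\label{lem:shadow}
Draw an instance from some prior. Suppose that the shadow of each agent in $W$ is costly with probability at least $3/8$. Then the expected number of messages belonging to $W$ is at least $N/4$.
\end{lemma}
\begin{proof}
An agent who receives no message belonging to $W$ plays exactly its shadow. So if its shadow is costly, then either it receives such a message or its true play is costly. The expected number of agents whose true play is costly is at most $NG/(8G)=N/8$.
\end{proof}

We use this with Pinsker's inequality and the bound $\KL(x,x')\le6(x-x')^2$ for $x,x'\in[1/4,3/4]$. A single window gives the $\Omega(N)$ bound of \cite{wang}, whose short proof we include for our model.

\begin{lemma}\label{lem:one}
On some instance, $\E[\Msg_T]\ge N/4$.
\end{lemma}
\begin{proof}
Let $W=[T]$ and $\delta=\sqrt{K/T}/16$. Give a uniformly random arm $v$ the mean $1/2+\delta$, and all others the mean $1/2$. A shadow in $W$ is a single-agent policy. When all means are $1/2$, it plays $v$ at most $T/2$ times with probability at least $1-1/K\ge1/2$. The divergence from this null law to its law under $v$, averaged over $v$, is at most $6\delta^2T/K=6/256$. The average total variation distance is therefore at most $1/8$. So with probability at least $3/8$ the gaps of the shadow sum to at least $\delta T/2=\sqrt{KT}/32\ge8G$. Apply Lemma \ref{lem:shadow}.
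\end{proof}

To go further we need one prior which forces communication in many disjoint windows.

\begin{prop}\label{prop:many}
Let $\Lambda:=2^{20}\rho^2K$, and let $J\ge1$ be an integer with $2^J\le K$ and $\Lambda^{2^{J-1}}\le N$. On some instance, $\E[\Msg_T]\ge NJ/4$.
\end{prop}
\begin{proof}
Put $x_0:=0$, and for $j\in[J]$ put
\[
x_j:=T\Lambda^{1-2^{J-j}},\qquad\delta_j:=32G/x_j,\qquad W_j:=\{t\in[T]:x_{j-1}<t\le x_j\}.
\]
Then $x_J=T$, $x_{j-1}\le x_j/\Lambda$ and $x_j\ge T\Lambda/N=2^{20}G^2$. It follows that $|W_j|\ge x_j/2$ and $\sum_j\delta_j\le2\delta_1\le1/2$. Also $x_{j-1}/x_j^2\le1/(T\Lambda)$, so
\begin{equation}\label{eq:info}
Nx_{j-1}\delta_j^2\le\frac{2^{10}NG^2}{T\Lambda}=2^{-10},\qquad x_j\delta_j^2=\frac{2^{10}G^2}{x_j}\le2^{-10}.
\end{equation}
Give each arm $a$ a label $(a_1,\ldots,a_J)\in\{0,1\}^J$, using every label at least once. Draw $v$ uniformly from $\{0,1\}^J$ and set
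\[
\mu_a^v:=\frac14+\sum_{j=1}^J\delta_j\one\{a_j=v_j\}.
\]
The gap of arm $a$ is then $\sum_j\delta_j\one\{a_j\ne v_j\}$.

Fix $j$, an agent, and two vectors $v,v'$ which differ only in coordinate $j$. Every mean differs by $\delta_j$ between these two instances. The shadow of the agent in $W_j$ is determined by the seed, by the at most $Nx_{j-1}$ rewards observed by anybody before $W_j$, and by its own at most $x_j$ rewards in $W_j$. By the chain rule and \eqref{eq:info}, the divergence between its two laws is at most $6(Nx_{j-1}+x_j)\delta_j^2\le6\cdot2^{-9}$. Their total variation distance is therefore less than $1/4$.

Let $E$ be the event that at least half of the arms $a$ in the shadow have $a_j\ne v_j$. Since $\delta_j|W_j|/2\ge8G$, the shadow is costly for $v$ on $E$, and costly for $v'$ on $E^c$. Moreover $\Prob_v(E)+\Prob_{v'}(E^c)\ge3/4$. Averaging over such pairs shows that the hypothesis of Lemma \ref{lem:shadow} holds for $W_j$. The $J$ windows are disjoint and the prior is the same for all of them. So the expected number of messages, averaged over $v$, is at least $NJ/4$.
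\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is given by Propositions \ref{prop:regret} and \ref{prop:messages}. For (b), let $J$ be the largest integer allowed in Proposition \ref{prop:many}, or $0$ if there is none. By that proposition and Lemma \ref{lem:one}, some instance has $\E[\Msg_T]\ge N(J+1)/8$. Since $\log\Lambda\le22\log(\rho K)$, the maximality of $J$ gives
\[
J+1\ge\max\Big\{1,\ \min\Big\{\log_2K,\ \log_2\frac{\log N}{22\log(\rho K)}\Big\}\Big\}\ge\Phi(N,K,\rho)/C.\qedhere
\]
\end{proof}

\section{Asymptotic optimality and gossip}\label{sec:both}

We now add the guarantee \eqref{eq:LR}, both in the model of Section \ref{sec:setting} and in the gossip model of \cite{chawla,newton}. In the latter, communication takes place only at given times $0=A_0<A_1<A_2<\cdots$. At each time $A_j$ with $j\ge1$, every agent $n$ receives one arm id from an agent drawn independently from row $n$ of a stochastic matrix $P$. We call an algorithm \emph{asymptotically optimal} if, on every instance with a unique best arm,
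\[
\limsup_{T\to\infty}\frac{\E[\Reg_T]}{\log T}\le\sum_{k\ne\star}\frac{\Delta_k}{\KL(\mu_k,\mu_\star)}.
\]

\begin{thm}\label{thm:both}
\begin{enumerate}
\item[(a)] In the model of Section \ref{sec:setting} there is an asymptotically optimal algorithm which satisfies both bounds of Theorem \ref{thm:main}(a).
\item[(b)] In the gossip model, let the graph of $P$ be strongly connected and let $A_j-A_{j-1}=\Theta(j^\theta)$ for some $\theta>0$. There is an asymptotically optimal algorithm, using no knowledge of $T$ or $P$, such that for every instance and every $T$,
\[
\E[\Reg_T]\le C\sqrt{NKT}+C'.
\]
Here $C$ is absolute, and $C'$ depends only on $N$, $K$, $P$ and $(A_j)$.
\end{enumerate}
\end{thm}

The hypotheses in (b) are those of \cite[Theorem 3.1]{newton}, so this answers the question posed there. Unlike the algorithm of \cite{newton}, ours uses the gossiped arm ids as code symbols.

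The idea is to let agent $1$ try briefly to certify a best arm, and to fall back on Algorithm \ref{alg} if it fails. The test is a variant of double explore-then-commit \cite{jin}, and leaving the exploration to a leader follows \cite{dpe}. For $T\ge3$ put
\[
s_0:=\lceil\sqrt{\log T}\rceil,\qquad s_1:=\lceil(\log T)^2\rceil,\qquad\gamma:=(\log T)^{-1/2},\qquad\beta:=\log(Ts_1^2).
\]
Agent $1$ keeps a stream of rewards for each arm, and plays the arm when it needs to extend the stream. Let $\hat\mu_{k,s}$ be the mean of the first $s$ rewards in stream $k$. The \emph{test at level $T$} has three steps.
\begin{enumerate}
\item Read $s_0$ rewards from each stream, and let $b$ maximise $\hat\mu_{k,s_0}$.
\item Put $x:=\hat\mu_{b,s_1}-\gamma$. For each $k\ne b$, read its stream for $s=1,\ldots,s_1$. Stop and discard $k$ as soon as $\hat\mu_{k,s}<x$ and $s\KL(\hat\mu_{k,s},x)\ge\beta$.
\item If the value $\hat\mu_{k,s_1}$ of some remaining arm exceeds that of every other remaining arm by more than $2\gamma$, that arm is the \emph{verdict}. Otherwise there is no verdict.
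\end{enumerate}
The test needs at most $Ks_1$ pulls. When the best arm is unique, write $\Delta_{\min}:=\min_{k\ne\star}\Delta_k$. For $0<\zeta<\Delta_{\min}/2$ and $k\neq\star$, define
\[
\sigma_k(T):=\min\Big\{s\ge\frac{\beta}{\KL(\mu_k+\zeta,\mu_\star-\zeta)}:\hat\mu_{k,s}\le\mu_k+\zeta\Big\}.
\]
This is non-decreasing in $T$, and Hoeffding's inequality gives
\begin{equation}\label{eq:sigma}
\E[\sigma_k(T)]\le\frac{\beta}{\KL(\mu_k+\zeta,\mu_\star-\zeta)}+1+\frac1{2\zeta^2}=\frac{(1+o(1))\log T}{\KL(\mu_k+\zeta,\mu_\star-\zeta)}.
\end{equation}

\begin{lemma}\label{lem:test}
On every instance there is an event $\mathcal E_T$, with $\Prob(\mathcal E_T^c)\le2K/T^2+1/(Ts_1)$, on which any verdict equals $\star$. If the best arm is unique, then $\Prob(b\ne\star)\le Ke^{-s_0\Delta_{\min}^2/2}$. If in addition $2\gamma\le\zeta$, then there is a verdict on $\mathcal E_T$, and on $\mathcal E_T\cap\{b=\star\}$ the test reads at most $s_0+\sigma_k(T)$ rewards of each arm $k\ne\star$.
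\end{lemma}
\begin{proof}
Let $\mathcal E_T$ be the event that $|\hat\mu_{k,s_1}-\mu_k|\le\gamma$ for all $k$, and that no $s\le s_1$ has both $\hat\mu_{\star,s}<\mu_\star$ and $s\KL(\hat\mu_{\star,s},\mu_\star)\ge\beta$. The Hoeffding and Chernoff bounds give $\Prob(\mathcal E_T^c)\le2Ke^{-2s_1\gamma^2}+s_1e^{-\beta}$, as required. On $\mathcal E_T$ we have $x\le\mu_\star$, so $\star$ is not discarded. Also no value $\hat\mu_{k,s_1}$ exceeds $\hat\mu_{\star,s_1}+2\gamma$. Thus any verdict is $\star$.

The bound on $\Prob(b\ne\star)$ is Hoeffding's inequality. If $2\gamma\le\zeta$ then $\Delta_{\min}>4\gamma$, so on $\mathcal E_T$ the arm $\star$ leads by more than $2\gamma$. If also $b=\star$, then $x\ge\mu_\star-\zeta$, and step 2 does not read stream $k$ beyond $\sigma_k(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}(a)]
If $T<3$ or $NKs_1>\sqrt T$, run Algorithm \ref{alg}. Otherwise agent $1$ first runs the test at level $T$. It announces $b$ after $Ks_0$ steps, during which the others play arbitrarily. For the next $Ks_1$ steps, every pull not needed by the test is of arm $b$. The agents then commit to the verdict if there is one, and start Algorithm \ref{alg} if there is not.

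This adds at most $2N$ messages. It adds at most $2NKs_1+NT\Prob(\mathcal E_T^c)\le C\sqrt T$ to the regret bound. For a fixed instance with a unique best arm and for large $T$, Lemma \ref{lem:test} gives
\[
\E[\Reg_T]\le NKs_0+\sum_{k\ne\star}\Delta_k\E[\sigma_k(T)]+NKs_1\Prob(b\ne\star)+NT\Prob(\mathcal E_T^c).
\]
Every term except the sum is $o(\log T)$. Apply \eqref{eq:sigma} and let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}(b)]
In this proof $C'$ denotes constants depending only on $N$, $K$, $P$ and $(A_j)$. We use epochs $r=2,3,\ldots$, and put $T_r:=2^r$. A \emph{slot} in epoch $r$ is an interval of $\lceil T_r/r\rceil$ steps in which one designated agent broadcasts one bit. If the bit is $1$, that agent starts the slot informed, and otherwise nobody does. Informed agents send arm $2$, the others send arm $1$, and an agent who receives arm $2$ becomes informed. At the end of the slot an agent reads the bit as $1$ exactly when it is informed. Call the slot \emph{good} if its random contacts would carry a $1$ to everybody.

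If all slots are good, Algorithm \ref{alg} can be simulated by pausing it at each of its possible communication times. A pause consists of repeated sweeps, in which each ordered pair of agents has $\lceil\log_2(K+1)\rceil$ slots to transmit an arm id or a blank. By Proposition \ref{prop:messages}, a number $F$ of slots depending only on $N$ and $K$ suffices for all the pauses. Epoch $r$ has three parts, on a deterministic timetable.
\begin{enumerate}
\item For $Ks_1$ steps, agent $1$ runs the test at level $T_r$. It reuses its streams from earlier epochs, and plays $b$ in any spare steps.
\item In $F$ slots, agent $1$ broadcasts the verdict or its absence.
\item For $T_r$ steps and $F$ slots, the agents play the verdict if there is one. Otherwise they simulate Algorithm \ref{alg} with horizon $T_r$ and $\rho=2$, and run a fresh copy of MOSS in each slot.
\end{enumerate}
All other pulls in the first two parts are of the previous epoch's verdict. If there was none, they are made by a fresh copy of MOSS in each part.

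Epoch $r$ ends by time $C'T_r$, and $A_j\ge j^{1+\theta}/C'$. So consecutive communication times around it are at most $C'T_r^{\theta/(1+\theta)}$ apart, and each slot contains $m\ge T_r^{1/(1+\theta)}/(C'r)-1$ of them. Let $p_{\min}$ be the least positive entry of $P$. By strong connectivity, a non-empty proper set of informed agents grows at each such time with probability at least $p_{\min}$. Hence a slot fails to be good with probability at most
\[
\Prob\big(\mathrm{Bin}(m,p_{\min})<N\big)\le C'e^{-m/C'}.
\]
A failure affects only its own epoch and the next, and so costs at most $C'T_r$. Summing over slots and epochs, failures add at most $C'$ to the expected regret, on every instance. We may therefore analyse the process in which every bit is read correctly.

In that process, the first part of epoch $r$ costs at most $C'r^2$, and the runs of MOSS in slots cost at most $C'\sqrt{T_r/r}$. By Lemma \ref{lem:test}, wrong verdicts cost at most $C'/r^2$. The simulation costs at most $C\sqrt{NKT_r}+C'$. For all $r\ge C'$, the epoch thus has expected regret at most $2C\sqrt{NKT_r}$, uniformly over instances. If $T$ lies in epoch $r\ge3$ then $T_r\le2T$. Summing a geometric series gives the worst-case bound.

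Finally, fix an instance with a unique best arm, and fix $\zeta$. Only finitely many epochs have $2\gamma>\zeta$. By Lemma \ref{lem:test}, both
\[
\sum_rT_r\Prob(\mathcal E_{T_r}^c)\qquad\text{and}\qquad\sum_rr^2\,\Prob(b\ne\star\text{ in epoch }r)
\]
are finite. So, apart from a bounded expected regret, suboptimal arms are played only to extend the streams, in tests where $\mathcal E_{T_r}$ holds and $b=\star$. The streams are reused and $\sigma_k$ is non-decreasing. Up to time $T$ these tests therefore play arm $k$ at most $\lceil\sqrt{\log(2T)}\rceil+\sigma_k(2T)$ times in total. Apply \eqref{eq:sigma} and let $\zeta\to0$.
\end{proof}

\section{Discussion}

We have determined the number of messages needed for each level of worst-case regret, up to absolute constants (Corollary \ref{cor:main}). Three features of the answer stand out. First, restricting messages to arm ids loses nothing. Second, pooling the agents' observations takes only $O(N)$ messages, and any further cost comes from keeping the agents informed of what to play. Third, a large number of arms makes this cheap, because the minimax rate then leaves room to study small sets of arms very accurately at an early time. Asymptotic optimality can be added without changing the order of the cost (Theorem \ref{thm:both}).

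Several questions remain. Our count of messages assumes a known horizon and direct links, and it is a total over agents, of which agent $1$ bears a large share. We do not know the optimal count for an unknown horizon or on a given sparse network. We have also made no attempt to optimise constants, and the additive term in Theorem \ref{thm:both}(b) is large. It would be interesting to find its correct dependence on the network, and to learn whether it can be attained when every gossiped arm id is simply a recommendation to play that arm.

\end{document}
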